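# The Classification Error Between Clusterings – Axioms and an Impossibility Result

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies convexly additive metrics on clusterings that are continuous functions of the normalized confusion table. Within this class we characterize the classification error, a problem left open by Meilă (2005). Up to scale, it is the only member that adds up along transfers of single points. We then prove that every member with approximate midpoints, found after replicating the data, equals the classification error up to scale and an absolute constant factor. Hence no member both has midpoints and is unbounded. Examples show that the factor cannot be smaller than 2, and that the impossibility fails if midpoints may have any fixed relative error.

## 1. Introduction

This paper asks which geometries on the space of clusterings are compatible with convex additivity. This is the rule that the distance on a union of separately clustered data sets is the weighted average of the distances on the parts.

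Meilă (2005) settled the case of distances that add up along the lattice of partitions. Under mild regularity conditions, only multiples of the variation of information remain, so a nonzero distance of this kind is unbounded. She also characterized the Mirkin and van Dongen metrics. For the classification error she showed that alignment with the lattice fails, and she left its characterization open.

The classification error goes back to Régnier (1965). It is known to count the single-point transfers needed to turn one clustering into another (Day, 1981; Charon et al., 2006). That description gives every transfer the same cost by definition. Later studies compare the properties of clustering distances (Rossi, 2011; Chacón, 2019; Gösgens et al., 2021), and Jain (2015) uses a geodesic metric of Euclidean type on soft partitions. We know of no earlier work that derives the classification error from convex additivity.

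We work with convexly additive metrics that depend continuously on the normalized confusion table. First we let the cost of a transfer be arbitrary, and show that adding up along transfers forces all these costs to be equal. Then we drop transfers altogether and ask only for midpoints. Other metrics now appear, but each is equivalent to the classification error, with absolute constants. This gives a counterpart to Meilă's impossibility theorem: in this class, alignment with the lattice forces a metric to be unbounded, while midpoints force it to be bounded.

## 2. Additivity, transfers and midpoints

A clustering is a partition of a data set of $n$ points. Two clusterings $\mathcal C,\mathcal C'$ have the *confusion table* $N=(n_{kk'})$, where $n_{kk'}=|C_k\cap C'_{k'}|$. A *matching* is a set of cells in distinct rows and distinct columns. The classification error and the metric of van Dongen (2000) are

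$$d_{CE}=1-\frac1n\max_{\text{matchings }\pi}\sum_{(k,k')\in\pi}n_{kk'},\qquad d_D=1-\frac1{2n}\Big(\sum_k\max_{k'}n_{kk'}+\sum_{k'}\max_k n_{kk'}\Big).$$

We write $\hat1$ for the clustering with one cluster and $\mathcal C^U_K$ for a clustering with $K$ equal clusters. The $L\times L$ *grid* is a pair of clusterings whose table is $L\times L$ with equal entries.

We call a distance $d$, defined on all finite data sets, *admissible* if it satisfies three axioms.

**B1 Metric.** On each data set, $d$ is a metric.

**B2 Continuous $n$-invariance.** We have $d(\mathcal C,\mathcal C')=\varphi(N/n)$ for a function $\varphi$ on nonnegative real matrices of sum 1. This function is unchanged by permuting rows or columns and by adding zero rows or columns. It is continuous on the matrices of each fixed size.

**B3 Convex additivity.** Suppose the data set is divided into blocks $B$, each a union of clusters of $\mathcal C$ and also a union of clusters of $\mathcal C'$. Then

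$$d(\mathcal C,\mathcal C')=\sum_B\frac{|B|}{n}\,d(\mathcal C|_B,\mathcal C'|_B).$$

Axiom B3 is the full property CA of Meilă (2005, eq. 4); her axiom A4 is a special case. Axiom B2 asks for no uniformity in the number of clusters. The metrics $d_{CE}$, $d_D$ and the variation of information (Meilă, 2003) are all admissible.

We consider two further properties.

**Alignment with transfers (AT).** A *transfer* changes a clustering by moving one point to another cluster, possibly a new one. A metric has property AT if any $\mathcal C,\mathcal C'$ are joined by a sequence of transfers whose distances sum to $d(\mathcal C,\mathcal C')$.

In other words, $d$ is a shortest path metric on the graph of transfers. The edge weights may depend on the sizes of the clusters involved.

**Midpoints (MP).** For any $\mathcal C,\mathcal C'$ and $\eta>0$, after every data point is replaced by a suitable number $r$ of copies, some clustering $\mathcal C''$ satisfies

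$$\max\{d(\mathcal C,\mathcal C''),\,d(\mathcal C'',\mathcal C')\}\le\tfrac12d(\mathcal C,\mathcal C')+\eta .$$

The clustering $\mathcal C''$ may separate copies of a point. Property MP says that, for large samples, any change can be made in small steps with almost no detour. It does not say what the steps are. For admissible metrics, AT implies MP.

## 3. The axioms of the classification error

The first characterization needs no scale axiom.

**Theorem 1** *The admissible metrics with property AT are exactly the positive multiples of $d_{CE}$.*

This parallels Theorem 6 of Meilă (2005). With convex additivity, splits and merges lead to the variation of information, and transfers lead to the classification error.

The second characterization mentions neither transfers nor matchings.

**Theorem 2** *The classification error is the only admissible metric that satisfies MP and the two axioms below.*

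**B4 Scale.** $d(\hat1,\mathcal C_2^U)=1/2$.

**B5 Saturation.** *For every $\varepsilon>0$ there is $\delta>0$ such that $d_D(\mathcal C,\mathcal C')\ge1-\delta$ implies $d(\mathcal C,\mathcal C')\ge1-\varepsilon$.*

Axiom B5 concerns only nearly unrelated pairs, in which typical clusters of each clustering are scattered over many clusters of the other. All proofs are in the appendix.

## 4. Other metrics with midpoints

Meilă's scale axioms prescribe distances of the form $d(\hat1,\mathcal C)$. Could such an axiom replace B5? It could not, even if we also prescribed the distance on every table up to a given size.

**Theorem 3** *For every $K\ge1$ there is an admissible metric $d_K$ with property MP such that:*

- *$\frac12d_{CE}\le d_K\le d_{CE}$;*
- *$d_K=d_{CE}$ whenever one clustering refines the other, or one of them has at most $K$ clusters;*
- *on the $L\times L$ grid, $d_K/d_{CE}\to\frac12$ as $L\to\infty$.*

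The metric $d_K$ charges full price for a few cells of misclassified points in each row and column, and half price for the rest.

## 5. An impossibility result for metrics with midpoints

Without B4 and B5, midpoints still determine the metric up to an absolute factor.

**Theorem 4** *Let $d$ be admissible with property MP, and let $\mu$ be its value on the $2\times2$ grid. Then, for all pairs of clusterings,*

$$\frac{\mu}{16}\,d_{CE}\;\le\;d\;\le\;2\cdot10^5\,\mu\,d_{CE}.$$

The constants depend neither on $d$, nor on $n$, nor on the numbers of clusters. We have not optimized them. By Theorem 3, their ratio cannot be brought below 2.

**Corollary 5** *No distance satisfying B1 and B2 has all three of these properties:*

- *it is convexly additive (B3);*
- *it has midpoints (MP);*
- *it is unbounded.*

Here is the idea behind the boundedness. A gradual split of a cluster must pass through small clusters of every size. If many copies of the split run side by side, these small clusters can be diverted to perform an extra split and an extra merge. Convex additivity prices this extra work exactly, so it cannot be worth more than the cost of the diversion.

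The next result shows two ways in which the hypotheses cannot be relaxed.

**Theorem 6** *(a) For every $\varepsilon>0$ there is an unbounded admissible metric $d$ with the following property. After each point is duplicated, any $\mathcal C,\mathcal C'$ have a clustering within distance $\frac{1+\varepsilon}{2}d(\mathcal C,\mathcal C')$ of both.*

*(b) If continuity is removed from B2, some metric satisfies B1–B3 and MP but is not bounded by any multiple of $d_{CE}$.*

## 6. Conclusion

Among admissible metrics, the classification error is singled out by alignment with transfers, or by midpoints together with two normalizations. Midpoints alone determine it up to scale and an absolute factor. The best value of that factor remains open.

Meilă observed that bounded criteria lose resolution when the number of clusters is large. For admissible metrics, Corollary 5 shows that boundedness is the price of being able to interpolate between clusterings.

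## Proofs

Two devices below have familiar relatives. Comparing a clustering with its image under a symmetry of a nearby clustering is analogous to the commutator estimates for conjugation-invariant norms (Burago et al., 2008). Scaled copies and auxiliary systems are used in axiomatic thermodynamics (Lieb & Yngvason, 1999). We use no result from either source.

**Conventions.** Let $d$ be admissible. We allow a data set $\Omega$ to be a finite union of intervals, with $|\cdot|$ denoting length, or *mass*. Clusterings are finite partitions. If $X,Y$ have the table of masses $T$, put

$$D(X,Y)=D(T)=|\Omega|\,\varphi(T/|\Omega|),\qquad E(X,Y)=|\Omega|\,d_{CE}(X,Y).$$

We call $D(X,Y)$ the *cost* of changing $X$ into $Y$. By rational approximation, symmetry, the triangle inequality and B3 extend to real tables. So do MP and B5 when they are assumed. Thus costs scale with mass and add over disjoint blocks, and untouched clusters cost nothing.

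A *labeling* gives distinct labels to the clusters. We write $X^i$ for the cluster with label $i$, which may be empty. For labeled clusterings, $H(X,Y)$ is the mass of the points whose labels differ. We have $H\ge E$, and for any labeling of $X$ some labeling of $Y$ gives equality.

An *$\eta$-chain* from $X$ to $Z$ is a sequence of clusterings whose steps each cost at most $\eta$ and together cost at most $D(X,Z)+\eta$. Under MP, repeated halving gives an $\eta$-chain for every $\eta>0$. We always label a chain so that $H=E$ at each step.

A *swap of mass $x$* exchanges two sets of mass $x$ between two clusters. Define

$$\sigma(t)=D\begin{pmatrix}1-t&t\\t&1-t\end{pmatrix},\qquad\lambda=\sigma(\tfrac12)=2\mu>0,\qquad\kappa=\sup_{0<t\le1}\frac{\sigma(t)}t,\qquad h(K)=d(\hat1,\mathcal C_K^U).$$

A swap of mass $x$ between clusters of equal mass costs at most $\kappa x$.

In Lemmas 7–13, $d$ is admissible and has property MP.

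**Lemma 7** *If $U$ is a union of clusters of $Y$, then*

$$\sum_{A\in X}|A|\,\sigma\Big(\frac{|A\cap U|}{|A|}\Big)\le4D(X,Y).\tag{1}$$

*Consequently $D\ge\lambda E/32$.*

**Proof** Put $X$ and $Y$ on each of two copies of $\Omega$, obtaining $X^+$ and $Y^+$. Let $\theta$ exchange the two copies of $U$. Since $\theta Y^+=Y^+$,

$$D(X^+,\theta X^+)\le2D(X^+,Y^+)=4D(X,Y).$$

The two copies of each $A\in X$ form a block for the pair $X^+,\theta X^+$. This gives (1).

Let $0<t\le\frac12$. Between two unit clusters, $\lceil1/(2t)\rceil\le1/t$ swaps of mass $t$ can exchange exactly $\frac12$, since the last swap may partly undo earlier ones. So $\sigma(t)\ge\lambda t$. As $\sigma(t)=\sigma(1-t)$, we get $\sigma(t)\ge\lambda t(1-t)$ on $[0,1]$.

Now put each cluster of $Y$ into $U$ independently with probability $\frac12$. Suppose $Y$ divides $A$ in proportions $q_j$. Then $t=|A\cap U|/|A|$ satisfies

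$$\mathbb E\,t(1-t)=\tfrac14\Big(1-\sum_jq_j^2\Big)\ge\tfrac14\big(1-\max_jq_j\big).$$

Choose a largest cell in each row of the table. By (1), the mass outside these cells is at most $16D/\lambda$. The same holds for columns. The cells chosen both times form a matching, so $E\le32D/\lambda$. ∎

In particular, each step of an $\eta$-chain relabels mass at most $32\eta/\lambda$.

**Lemma 8** *Fix $0<\kappa'<\kappa$ and $\gamma>0$. If $\eta$ is small enough, every step $X,Y$ of an $\eta$-chain satisfies*

$$\kappa'\,|X^i\triangle Y^i|\le8D(X,Y)\qquad\text{whenever }|X^i|\ge\gamma.\tag{2}$$

*Moreover, $\kappa\le16\lambda$.*

**Proof** The function $\sigma$ is continuous and subadditive, with $\sigma(0)=0$. Letting $t\to0$ in

$$\sigma(u)\le\lfloor u/t\rfloor\sigma(t)+\sigma\big(u-t\lfloor u/t\rfloor\big)$$

shows that $\sigma(t)/t\to\kappa$, where $\kappa=\infty$ is not yet excluded. Apply (1) with $U=\Omega\setminus Y^i$. For small $\eta$ this gives $\kappa'|X^i\setminus Y^i|\le4D(X,Y)$. Exchanging $X$ and $Y$ and adding gives (2).

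Take an $\eta$-chain across the $2\times2$ grid of mass 2, and follow one initial label. Its initial and final clusters have symmetric difference 1. Sum (2), with $\gamma=\frac12$, until the accumulated symmetric differences first reach $\frac12$. This gives $\kappa'/2\le8(\lambda+\eta)$. ∎

**Lemma 9** *If $|X^i|=|Y^i|$ for all $i$, then swaps of total mass at most $H(X,Y)$ turn $X$ into $Y$. If, in addition, points move only between clusters of equal mass, then $D(X,Y)\le\kappa H(X,Y)$.*

**Proof** The flow of mass between labels is balanced, so it decomposes into cycles. A cycle $i_1\to\dots\to i_\ell\to i_1$ carrying mass $x$ is performed by $\ell-1$ swaps of mass $x$, between $i_1$ and $i_2,\dots,i_\ell$ in turn. Under the additional hypothesis, all clusters on a cycle have equal mass. ∎

The next lemma is the main step.

**Lemma 10** *For all $K,L\ge2$,*

$$h(KL)+h(K)\le h(L)+3\kappa.\tag{3}$$

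*Hence $h(K)\le6\kappa$ for all $K$.*

**Proof** Let $M=KL$, $|\Omega|=1$ and $Z=\mathcal C_L^U$. Along an $\eta$-chain from $\hat1$ to $Z$, the second largest cluster mass goes from $0$ to $1/L$. It changes by at most $32\eta/\lambda$ per step. Stop when it first reaches at least $1/M$, and split off the excess. By continuity, we obtain a clustering $Y$ with a cluster $W$ of mass exactly $1/M$ such that

$$D(\hat1,Y)+D(Y,Z)\le h(L)+o(1)\qquad(\eta\to0).$$

Take $M$ copies $\Omega_u$ of $\Omega$. Let $W_u$ and $Z_{u,1},\dots,Z_{u,L}$ be the copies in $\Omega_u$ of $W$ and of the clusters of $Z$. Add $M$ further copies $W'_u$ of $W$. Define $S,Y^+,Z^+$ to be $\hat1,Y,Z$ respectively on each $\Omega_u$, with each $W'_u$ a separate cluster.

Let $\theta$ exchange $W_u$ with $W'_u$ for all $u$. It fixes $Y^+$, so

$$D(S,\theta Z^+)\le D(S,Y^+)+D(Y^+,Z^+)\le Mh(L)+o(1).\tag{4}$$

The clustering $\theta Z^+$ consists of the sets $W_u$ and the $ML$ sets $\theta Z_{u,l}$ of mass $1/L$.

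We now adjust both ends. Divide $\Omega_M\setminus W_M$ into sets $P_1,\dots,P_{M-1}$ of mass $1/M$. In $S$, swap $W_u$ with $P_u$ for each $u<M$. This costs at most $\kappa$ and gives a clustering $S^*$ with clusters

$$\Omega_u^*=(\Omega_u\setminus W_u)\cup P_u\ \ (u<M),\qquad V=\bigcup_uW_u,\qquad W'_1,\dots,W'_M.$$

Divide each $P_u$ into sets $P_{u,l}$ with $|P_{u,l}|=|Z_{u,l}\cap W_u|$. Let $Z^*$ consist of:

- the sets $(Z_{u,l}\setminus W_u)\cup P_{u,l}$ for $u<M$, labeled like $\theta Z_{u,l}$;
- the sets $W_u$, with their labels unchanged;
- $L$ disjoint unions of $K$ sets $W'_u$ each, labeled like the $\theta Z_{M,l}$.

Between $\theta Z^+$ and $Z^*$, only points of $\Omega_M\setminus W_M$ and of $V'=\bigcup_uW'_u$ change label. They have mass less than 2, and they move between clusters of mass $1/L$. By Lemma 9, $D(\theta Z^+,Z^*)\le2\kappa$.

The pair $S^*,Z^*$ has the unit blocks $\Omega_u^*$, $V$ and $V'$. Each $\Omega_u^*$ is split into $L$ equal parts, and $V$ is split into $M$ equal parts. In $V'$, equal clusters are merged $K$ at a time. Therefore

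$$D(S^*,Z^*)=(M-1)h(L)+h(M)+h(K).$$

By (4), this is at most $Mh(L)+3\kappa+o(1)$, which proves (3). Taking $K=L=2$ gives $h(4)\le3\kappa$. Taking $L=4$ then gives $h(K)\le6\kappa$. ∎

**Lemma 11** *If $|X^i|=|Y^i|$ for all $i$, then $D(X,Y)\le42\kappa H(X,Y)$.*

**Proof** By Lemma 9, it suffices to show that any swap of mass $x$ costs at most $42\kappa x$.

First consider swapping a unit piece $W$ of a cluster $A$ of integer mass $K$ with a whole unit cluster $W'$. On $K$ copies $(A_u,W_u,W'_u)$, all $K$ such swaps can be done as follows.

1. Divide $A_K\setminus W_K$ into unit pieces $P_1,\dots,P_{K-1}$, and swap $W_u$ with $P_u$ for $u<K$.
2. Split the cluster $\bigcup_uW_u$ into the sets $W_u$.
3. Merge the sets $W'_u$.
4. Swap $P_u$ with $W'_u$ for $u<K$.

The swaps in steps 1 and 4 are between clusters of mass $K$. So the total cost is at most $2\kappa K+2Kh(K)\le14\kappa K$. By additivity, one copy costs at most $14\kappa$.

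A unit swap between clusters $A,B$ of integer masses takes three such operations with a spare unit cluster. The spare cluster trades with $A$, then with $B$, then with $A$ again, recovering its own points. The cost is at most $42\kappa$. Repetition, scaling and continuity give the general case. ∎

For $a\ge b\ge0$, let $\Gamma(a,b)$ be the cost of moving mass $a-b$ from a cluster of mass $a$ to one of mass $b$. This move interchanges the two masses.

**Lemma 12** $\Gamma(a,b)\le6060\,\kappa\,(a-b)$.

**Proof** We first show that if $A\in X$, $B\in Y$ and $|A|\ge|B|$, then

$$\Gamma(|A|,|B|)\le2D(X,Y)+126\kappa\,|A\triangle B|.\tag{5}$$

Add a copy $B'$ of $B$ as a new cluster to $X$ and $Y$, obtaining $X^+$ and $Y^+$. Let $\theta$ exchange $B$ and $B'$. It fixes $Y^+$, so $D(X^+,\theta X^+)\le2D(X,Y)$.

In $\theta X^+$, give $B$ the label of $A$, give $\theta A$ the label of $B'$, and give every other $\theta C$ the label of $C$. The points that change label are those of $A\setminus B$, $B\setminus A$ and $\theta(B\setminus A)$.

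Let $X^*$ arise from $X^+$ by moving mass $|A|-|B|$ from $A$ to $B'$. Then $X^*$ and $\theta X^+$ have equal masses label by label, and $H(X^*,\theta X^+)\le3|A\triangle B|$. Lemma 11 gives (5).

Now fix $0<\rho<1$ and $k\ge1$, and choose $L>\rho^{-k}$. Take an $\eta$-chain from $\hat1$ to $\mathcal C_L^U$ on unit mass. By Lemma 10, its total cost is at most $6\kappa+\eta$. For $j=0,\dots,k$, mark the first clustering in which the initial label has mass at most $\rho^j$. That mass tends to $\rho^j$ as $\eta\to0$.

Apply (5) to consecutive marked clusterings, and bound the symmetric differences by summing (2). Letting $\eta\to0$ and then $\kappa'\to\kappa$ gives

$$\Gamma(1,\rho)\sum_{j<k}\rho^j=\sum_{j<k}\Gamma(\rho^j,\rho^{j+1})\le(2+126\cdot8)\,6\kappa=6060\,\kappa.$$

Let $k\to\infty$. Scaling and continuity finish the proof. ∎

**Proof of Theorem 4** The lower bound is Lemma 7.

For the upper bound, label $X$ and $Y$ so that $H(X,Y)=E(X,Y)=E$. Take two copies of $\Omega$ with disjoint sets of labels. Change $X$ into $Y$ on the first copy and $Y$ into $X$ on the second. This costs exactly $2D(X,Y)$ and relabels mass $2E$.

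We make the same change in two stages. First, for each $i$, interchange the masses of the two copies of label $i$, using Lemma 12. This moves total mass $\sum_i\big||X^i|-|Y^i|\big|\le2E$. Every label now has its final mass, and mass at most $4E$ remains to be relabeled. By Lemma 11,

$$2D(X,Y)\le6060\kappa\cdot2E+42\kappa\cdot4E.$$

Since $\kappa\le16\lambda=32\mu$, we get $D\le6144\,\kappa E\le2\cdot10^5\mu E$. ∎

Both characterizations end with the following lemma.

**Lemma 13** *If $D\ge\alpha E$ for all pairs and $h(2)\le\alpha/2$, then $D=\alpha E$.*

**Proof** Normalize $\alpha=1$ and fix $0<s<t<\frac12$. Take an $\eta$-chain from $\hat1$ to $Z=\mathcal C_2^U$ on unit mass. Its total cost is $\frac12+o(1)$. Choose $Y$ and $Y'$ on it at accumulated costs $s+o(1)$ and $t+o(1)$.

Since $E(\hat1,Y)\le s+o(1)$, the largest cluster of $Y$ has mass at least $1-s-o(1)$. Since $E(Y,Z)\le\frac12-s+o(1)$, a best matching of $Y$ with $Z$ has mass at least $\frac12+s-o(1)$. It has two cells, each of mass at most $\frac12$. So the second largest cluster of $Y$ has mass at least $s-o(1)$.

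By Theorem 4, we may therefore replace $Y$, at cost $o(1)$, by a clustering with just two clusters, of masses $1-s$ and $s$. Do the same for $Y'$ with $t$. The table of $Y,Y'$ now has off-diagonal entries $t-s+u$ and $u$, where $0\le u\le s$. Hence

$$\min\{t-s+2u,\ 1-t+s-2u\}=E(Y,Y')\le D(Y,Y')\le t-s+o(1).$$

The second entry of the minimum is at least $1-t-s>t-s$, so $u\to0$. By continuity, moving mass $t-s$ from a cluster of mass $1-s$ to one of mass $s$ costs at most $t-s$.

By scaling and continuity, any move from a larger cluster to a smaller one that does not reverse their order costs at most its mass. By symmetry, so does any move from a smaller cluster to a larger one. Every other move between two clusters is a composition of these two kinds. Moving the unmatched cells one at a time gives $D\le E$. ∎

**Proof of Theorem 1** The metric $d_{CE}$ has property AT: fix a best matching and transfer the unmatched points one at a time.

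Conversely, let $d$ be admissible with AT. As $n\to\infty$, the distance across a single transfer tends to 0 uniformly, because $D$ is uniformly continuous on $2\times2$ tables of mass at most 1. Stopping halfway along a shortest sequence of transfers gives MP.

Give each data point mass 1. For integers $a,b\ge0$, not both zero, let

$$c(a,b)=D\begin{pmatrix}a&1\\0&b\end{pmatrix}=c(b,a)$$

be the cost of a transfer of *type* $(a,b)$. Put $\alpha=\inf c(a,b)$. Lemma 7 gives $\alpha>0$, and AT with continuity gives $D\ge\alpha E$. By Lemma 13, it remains to show that $h(2)\le\alpha/2$.

*Step 1. For all $R$ and $\varepsilon>0$, there are $a,b\ge R$ with $c(a,b)\le\alpha+\varepsilon$.*

Take a transfer of cost at most $\alpha(1+\delta)$, and replicate its table $r$ times, so that $E=r$. A sequence given by AT has at most $(1+\delta)r$ transfers and moves at least $r$ distinct points. So at least $(1-\delta)r$ points move exactly once.

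At most $R$ of these leave a given initial label while it holds at most $R$ points. Indeed, from the first such moment on, the label has at most $R$ unmoved points. The same argument, in reversed time, applies to the final labels. There are at most two initial and two final labels. Hence at least $(1-\delta)r-4R$ transfers have types with $a,b\ge R$. Their total cost is at most $\alpha(1+\delta)r$. Take $\delta$ small and $r$ large.

*Step 2. A prescribed set of mass $x$ can be drained from a cluster of mass $y>x$, at a cost exceeding $\alpha x$ by as little as we wish. It goes into auxiliary clusters, each used once and receiving at most its own mass.*

Choose a type $(a',b')$ by Step 1. Apply scaled copies of this transfer, each time with a fresh auxiliary cluster. Each copy removes the fraction $1/(a'+1)$ of the current cluster. After finitely many copies, mass less than $y/(a'+1)$ remains to be drained. Move it to an auxiliary cluster of equal mass. By continuity, the cost of this last move tends to 0 as $a'\to\infty$.

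*Step 3.* Fix $b\ge a\ge R\ge2$ with $c(a,b)\le\alpha+\varepsilon$. Put $\beta=b/(a+1)$ and $s_k=(a/(a+1))^k$. Let $m$ be the last index with $s_m\ge(a+1)/(2a+1)$. Start with a cluster $A=A_0$ of mass 1, a cluster $J=J_0$ of mass $\beta$, and all the auxiliary clusters needed below.

At the start of round $k=0,\dots,m-1$, the masses of $A$ and $J$ are $s_k$ and $\beta s_k$. Move mass $s_k-s_{k+1}$ from $A$ to $J$. This is a scaled transfer of type $(a,b)$. Then drain points of $J_0$ from $J$ until $J$ has mass $\beta s_{k+1}$. This is possible because the mass received from $A$ is $1-s_{k+1}\le\beta s_{k+1}$. After the last round, drain the rest of $J_0$.

The total cost is at most $(\alpha+\varepsilon)(1-s_m)+\alpha\beta$, plus an arbitrarily small error.

The initial and final clusterings have two blocks, $A_0$ and its complement. On the complement, matching each auxiliary cluster with itself is optimal, so $E=\beta$ and $D\ge\alpha\beta$. By additivity, splitting $A_0$ into masses $s_m$ and $1-s_m$ costs at most $(\alpha+\varepsilon)(1-s_m)$. As $R\to\infty$ we have $s_m\to\frac12$. Letting also $\varepsilon\to0$ gives $h(2)\le\alpha/2$. ∎

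**Proof of Theorem 2** The metric $d_{CE}$ satisfies MP and B4. It satisfies B5 because $d_{CE}\ge d_D$.

Conversely, by Lemma 13 it suffices to prove $D\ge E$. Fix $0<\varepsilon<1$. Choose $0<\delta<\frac12$ such that $d_D\ge1-2\delta$ implies $d\ge1-\varepsilon$ on real tables.

*Step 1. Let $X,Y$ be labeled clusterings of $\Omega$. Let $I$ be a set of labels with $f_i:=|X^i\triangle Y^i|\le\delta|X^i|$ for $i\in I$. Then*

$$D(X,Y)\ge\frac{1-\varepsilon}2\sum_{i\in I}f_i.\tag{6}$$

We may assume that $I$ is nonempty and all $f_i>0$. We repeat the change many times so as to produce a nearly unrelated pair.

Let $r_i=\lfloor|X^i|/f_i\rfloor$, and let $R$ be a large common multiple of the $r_i$. Let $G$ be the vector space over $\mathbb F_3$ with basis $z_{i,s}$, for $i\in I$ and $1\le s\le2R$. Form a data set with two kinds of clusters.

- For each $u\in G$, take *spare* clusters of masses $|X^j|$, $j\notin I$.
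- For each $i\in I$ and $v\in G$, take $R/r_i$ *active* clusters of type $i$ and mass $|X^i|$. They occupy the position $(i,v)$ one after another, each for $2r_i$ consecutive steps.

In step $s=1,\dots,2R$, group the spare clusters of each $u$ with the active clusters at the positions $(i,u+z_{i,s})$, $i\in I$. Redistribute each group according to the labeled table of $(X,Y)$ if $s$ is odd, and of $(Y,X)$ if $s$ is even. The total cost is $2R|G|\,D(X,Y)$.

An active cluster of type $i$ gives away mass $f_i$ in each pair of steps. We can therefore let it give away only its original points. At the end, it retains original mass less than $f_i$.

Suppose a point leaves position $(i,v)$ at step $s$ and enters position $(j,v')$ at step $s'$. In between, it can stay only among the spare clusters of a single $u$. So

$$v'-v=z_{j,s'}-z_{i,s},\qquad(i,s)\ne(j,s').$$

This vector is nonzero and determines $s$ and $s'$. Thus no point returns to its own active cluster. Moreover, all points passing from one given active cluster to another leave in the same step and arrive in the same step. In the table of the initial and final clusterings, every cell between active clusters of types $i$ and $j$ therefore has mass at most $\min(f_i,f_j)$.

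The total active mass is $Q\ge R|G|\sum_if_i$, and the total spare mass is $Q'\le|G||\Omega|$. The row maxima of the table sum to at most $\delta Q+2Q'$, and so do the column maxima. For large $R$ this gives $d_D\ge1-2\delta$. Hence $2R|G|\,D(X,Y)\ge(1-\varepsilon)Q$, which proves (6).

*Step 2.* Let $X$ and $Z$ have $K$ and $K'$ clusters, and fix $\gamma>0$. Take an $\eta$-chain from $X$ to $Z$. For small $\eta$, inequality (6) applies at each step to all labels that have mass at least $\gamma$ before or after that step.

The points that move at least once have mass at least $E(X,Z)$. Except for mass $K\gamma$, their first moves leave a label of mass at least $\gamma$. Indeed, once an initial label falls below mass $\gamma$, its unmoved points have mass less than $\gamma$. Likewise, except for mass $K'\gamma$, their last moves enter a label that then has mass at least $\gamma$. Summing (6) along the chain gives

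$$D(X,Z)+\eta\ge\frac{1-\varepsilon}2\big(2E(X,Z)-(K+K')\gamma\big).$$

Let $\eta$, $\gamma$ and $\varepsilon$ tend to 0, in this order. ∎

**Proof of Theorem 3** Let $|m|$ denote the sum of a nonnegative matrix $m$. Let each row and each column of $m$ select at most $K$ of its cells. Define $F(m)$ as the largest possible total mass of the selected cells, each counted once.

The function $F$ is continuous, monotone, subadditive and homogeneous. It is additive over diagonal blocks, and $F(m)\le|m|$. Put $\Psi(m)=\frac12(|m|+F(m))$.

For labeled clusterings, let $m(X,Y)$ be their table with its diagonal erased. Define $n\,d_K(X,Y)$ as the minimum of $\Psi(m(X,Y))$ over labelings. Equivalently, we erase a matching from the table so as to minimize $\Psi$. This gives B2, B3 and $\frac12d_{CE}\le d_K\le d_{CE}$.

For the triangle inequality, label $Y$, and then label $X$ and $Z$ optimally relative to $Y$. Let $t$ be the mass that changes label in both steps. Then

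$$|m(X,Z)|\le|m(X,Y)|+|m(Y,Z)|-t.$$

Also $m(X,Z)\le m(X,Y)+m(Y,Z)+e$ entrywise, for a nonnegative matrix $e$ with $|e|\le t$. So

$$F(m(X,Z))\le F(m(X,Y))+F(m(Y,Z))+t.$$

Adding the two inequalities proves the triangle inequality, and hence B1.

For MP, label $X$ and $Z$ optimally, duplicate each point, and relabel half of each off-diagonal cell. The resulting $Y$ has $m(X,Y)=m(Y,Z)=\frac12m(X,Z)$.

Suppose one clustering refines the other or has at most $K$ clusters. Then either all rows or all columns have at most $K$ nonzero cells, so $F(m)=|m|$ and $d_K=d_{CE}$. On the $L\times L$ grid, at most $2KL$ cells are selected. There $d_K\le\frac12+K/L$, while $d_{CE}=1-1/L$. ∎

**Proof of Theorem 6** (a) Let $X(x)$ be the cluster containing the point $x$. Put

$$S(X,Z)=\sum_x\big|\ln|X(x)|-\ln|Z(x)|\big|,\qquad d=d_{CE}+\frac{\varepsilon}{6n}S.$$

The function $S$ is a pseudometric, homogeneous and additive over blocks. A cell of normalized mass $p$ contributes at most $p\ln(1/p)$ to $S/n$, so $S/n$ is continuous in the table. Thus $d$ is admissible. It is unbounded, since $h(K)\ge\frac\varepsilon6\ln K$.

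Duplicate each point, and label $X,Z$ so that $H(X,Z)=E(X,Z)=E$. Let $Y$ arise from $X$ by relabeling half of each off-diagonal cell. Write $p_i=|X^i|$ and $q_i=|Z^i|$, so that $|Y^i|=y_i=(p_i+q_i)/2$. Since $|\ln u|\le2|u-1|$ for $u\ge\frac12$,

$$\sum_{p_i>0}p_i\Big|\ln\frac{y_i}{p_i}\Big|\le\sum_i|p_i-q_i|\le2E.$$

The same bound holds with $p$ and $q$ exchanged. So the unmoved points contribute at most $2E$ to $S(X,Y)$.

A point moved from $i$ to $j$ contributes at most $|\ln(q_j/p_i)|+|\ln(y_j/q_j)|$. The moved points therefore contribute at most $\frac12S(X,Z)+E$. Hence

$$n\,d(X,Y)\le\frac E2+\frac\varepsilon6\Big(\frac{S(X,Z)}2+3E\Big)\le\frac{1+\varepsilon}2\,n\,d(X,Z).$$

The bound for $d(Y,Z)$ is symmetric.

(b) Define the *color* of a cluster as the exponent of 2 in its size. Provide infinitely many labels of each color, and allow a cluster to receive only a label of its own color. Let $n\,d$ be the minimum of $H$ over such labelings. This is a convexly additive metric. It is $n$-invariant, because replication shifts all colors equally.

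For MP, replicate each point $2r$ times, with $r$ odd. The colors are then bounded by some $v$ independent of $r$. Label optimally and relabel half of each off-diagonal cell. Then restore the required color of each resulting cluster by turning fewer than $2^{v+1}$ of its points into singletons. This gives a midpoint with error $O(1/r)$.

Finally, let $n$ be even and split one point off $\hat1$. Both new clusters have odd size, so no label can be kept. Thus $d=1$, while $d_{CE}=1/n$. ∎

## References

Burago, D., Ivanov, S., & Polterovich, L. (2008). Conjugation-invariant norms on groups of geometric origin. *Advanced Studies in Pure Mathematics*, *52*, 221–250.

Chacón, J. E. (2019). A close-up comparison of the misclassification error distance and the adjusted Rand index for external clustering evaluation. arXiv:1907.11505.

Charon, I., Denœud, L., Guénoche, A., & Hudry, O. (2006). Maximum transfer distance between partitions. *Journal of Classification*, *23*, 103–121.

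Day, W. H. E. (1981). The complexity of computing metric distances between partitions. *Mathematical Social Sciences*, *1*, 269–287.

Gösgens, M., Tikhonov, A., & Prokhorenkova, L. (2021). Systematic analysis of cluster similarity indices: How to validate validation measures. *International Conference on Machine Learning*. arXiv:1911.04773.

Jain, B. (2015). Asymptotic behavior of mean partitions in consensus clustering. arXiv:1512.06061.

Lieb, E. H., & Yngvason, J. (1999). The physics and mathematics of the second law of thermodynamics. *Physics Reports*, *310*, 1–96.

Meilă, M. (2003). Comparing clusterings by the variation of information. *Conference on Computational Learning Theory*.

Meilă, M. (2005). Comparing clusterings – an axiomatic view. *International Conference on Machine Learning*.

Régnier, S. (1965). Sur quelques aspects mathématiques des problèmes de classification automatique. *ICC Bulletin*, *4*, 175–191.

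Rossi, G. (2011). Partition distances. arXiv:1106.4579.

van Dongen, S. (2000). *Performance criteria for graph clustering and Markov cluster experiments* (Technical Report INS-R0012). Centrum voor Wiskunde en Informatica.
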